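# Deep Neural Networks Learn Holomorphic Hilbert-Valued Functions at Their Best Approximation Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existence theory for Deep Neural Networks (DNNs) often yields approximation rates far beyond those of polynomials. Known guarantees for learning from $m$ samples do not reach these rates. They either emulate a polynomial method and inherit its rate, or they stop at the Monte Carlo rate $m^{-1/2}$, a barrier that is real for general targets. We show that this gap closes when the target is holomorphic. For an arbitrary architecture, a regularized least-squares fit to independent samples is, up to a constant, as accurate as the best network of that architecture. The other terms in the bound are the measurement error, the discretization error, and a remainder that decays faster than every power of the oversampling ratio. The dimension may be infinite and the anisotropy is unknown. Consequently, every algebraic approximation rate $N^{-r}$ becomes a learning rate $m^{-r+o(1)}$. In finite dimensions, stretched-exponential rates keep their exponent. We also dispense with regularization: any network with small training loss can be corrected using polylogarithmically many evaluations of itself and no further data. Finally, we prove that the remainder is optimal up to a constant in its exponent.

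## 1 Introduction

Many theorems assert that the solution map of a parametric PDE is close to a small DNN. Such an *existence theorem* does not say whether the network can be determined from a comparable number of samples. Adcock, Brugiapaglia, Dexter and Moraga [1] introduced *practical existence theorems* to address this. These specify an architecture and a training problem, and bound the error of every minimizer. For holomorphic, Hilbert-valued functions of $d$ variables, [1] obtains the rate $\exp(-cm^{1/(2d)})$, up to logarithms.

The networks in [1] emulate a polynomial method, and its authors stress that they should not be expected to outperform it. Yet the strongest existence theorems use structure that polynomials cannot exploit, such as reduced bases [18, 19] or multigrid [15]. This leaves three questions.

**(1)** Can a trained DNN attain the best approximation rate of its architecture, even when that rate exceeds the polynomial one?

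**(2)** Can it do so without knowledge of the structure responsible for the rate?

**(3)** What can be guaranteed for a network trained with the plain least-squares loss?

### 1.1 Motivations

For general targets the answer to (1) is negative. A small network can have a spike that all samples miss. This is the *theory-to-practice gap* of Grohs and Voigtlaender [12]. In infinite dimensions it limits the $L^2$ rate to $m^{-1/2}$, however well the target can be approximated [13].

Holomorphy alone is also insufficient. For the standard infinite-dimensional classes with summability exponent $p<1$, no method converges faster than $m^{1/2-1/p}$, up to logarithms [3].

Solution maps of parametric PDEs typically have both properties. We show that the combination is much stronger than either one.

| Assumption on the target ($d=\infty$) | Learning rate in $L^2$ |
|---|---|
| Holomorphic | at best about $m^{1/2-1/p}$ |
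| DNN approximation rate $N^{-r}$ | at best $m^{-1/2}$ |
| Both | $m^{-r+o(1)}$, for every $r$ |

### 1.2 Contributions

Our first result, Theorem 1, is a practical existence theorem for an arbitrary architecture. It has the form of the bound in [1], with the polynomial approximation error replaced by the best DNN approximation error. Its constants are numerical. The regularizer uses no labels and no information on the anisotropy, not even an ordering of the variables. Theorem 2 is its counterpart for exponential rates in finite dimensions. Together they answer (1) and (2).

Theorem 3 addresses (3). We evaluate the trained network along a few random closed curves through the query point, extrapolate, and take a median. This turns a training error $\eta$ into a generalization error $\eta^{1-\zeta}$, with $\zeta$ arbitrarily small. Theorem 4 shows that the remainder in Theorem 1 is unavoidable for any algorithm.

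The mechanism is as follows. Fitting the data forces a network to be accurate outside a set of small measure. Holomorphy then controls the error on that set. The cost of this second step depends on how sharply certain polynomials can concentrate, and not on how many of them there are.

Like [1], these results concern sample complexity. We do not prove that an optimizer reaches a small loss. However, Theorems 1(a) and 3 apply to whichever network it returns.

### 1.3 Related work

The emulation approach of [1] has been extended to infinite dimensions and to operators. In [4] it is shown that fully connected architectures have some minimizers attaining the polynomial rate. Recent emulation results remain tied to that rate [2]. Bounds for all minimizers based on empirical processes give at best $m^{-1/2}$ [17, 21]. The survey [9] asks whether fully trainable networks can do better.

Grohs and Trödler [14] obtain quasi-best approximation by tanh networks from a linear number of samples. Their result holds on compact sets of regular parameters, with an unquantified stability constant. Bounds for nonlinear least squares [11] depend on a variation constant, which spikes make large or infinite. For sparse approximation, a bound consisting of a best $n$-term error plus a truncation error appears in [16]. Theorem 1 has a similar shape.

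Our proofs borrow several ideas. Using only lower bounds on empirical norms is the principle of Mendelson's small-ball method [20]. The key analytic input is the sharp Sobolev inequality of Lieb and Beckner [7]. Theorem 2 uses the ray argument of Brudnyi and Ganzburg [8]. Theorem 3 is an analytic version of the self-correction of polynomials [10], combined with the median trick of Nemirovsky and Yudin.

## 2 Learning Hilbert-valued functions via DNNs

### 2.1 Setup

Let $d\in\mathbb N\cup\{\infty\}$ and $\mathcal U=[-1,1]^d$, with the uniform probability measure $\varrho$. Let $\mathcal V$ be a real separable Hilbert space with norm $\|\cdot\|$. Let $\mathcal V_h$ be a finite-dimensional subspace with orthogonal projection $\mathcal P_h$. We write $\|\cdot\|_q$ for the norm of $L^q_\varrho(\mathcal U;\mathcal V)$.

The target $f:\mathcal U\to\mathcal V$ is fixed and square integrable. We draw $y_1,\dots,y_m$ independently from $\varrho$ and observe
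$$u_i=f(y_i)+e_i\in\mathcal V_h .$$
The errors $e_i$ may be adversarial. Set
$$\|F\|_{\rm emp}^2=\frac1m\sum_{i=1}^m\|F(y_i)\|^2,\qquad \mathcal L(\Phi)^2=\frac1m\sum_{i=1}^m\|\Phi(y_i)-u_i\|^2 .$$

### 2.2 DNNs

An *architecture* $\mathcal N$ is a family of square-integrable maps $\Phi:\mathcal U\to\mathcal V_h$. We assume they are Borel in $y$ and continuous in finitely many real parameters.

Let $D\ge1$ be an upper bound, over all fixed $\xi\in\mathcal V_h$, for the pseudo-dimension of
$$\{y\mapsto\langle\Phi(y),\xi\rangle+t:\ \Phi\in\mathcal N,\ t\in\mathbb R\}.$$
This is the VC dimension of the subgraphs of these functions.

Consider networks with $W$ trainable parameters, $L$ layers and $U$ units, and with the ReLU activation $\max(t,0)$ or the ReQU activation $\max(t,0)^2$. Then
$$D\lesssim WL\,(L+\log(WU)).\tag{1}$$
This follows from the argument of [6]. For $n$ fixed inputs, partition the parameter space layer by layer according to the signs of the preactivations. On each cell, the next preactivations are polynomials of degree at most $2^L$. Warren's bound on sign patterns gives $2^n\le(CnU2^L)^{(W+1)L}$ for a shattered set, which implies (1).

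This argument permits shared weights, skip connections and fixed preprocessing of $y$. Since $\xi$ is fixed, a dense output layer counts as a single row, whatever the dimension of $\mathcal V_h$. For tanh networks, $D$ is polynomial in $W$ and $U$ by a theorem of Karpinski and Macintyre.

### 2.3 Problem statement

Define the best approximation, measurement and discretization errors
$$E_1=\inf_{\Phi\in\mathcal N}\|\mathcal P_hf-\Phi\|_2,\qquad E_2=\Big(\frac1m\sum_{i=1}^m\|e_i\|^2\Big)^{1/2},\qquad E_3=\|f-\mathcal P_hf\|_2 .$$
Since $u_i-\mathcal P_hf(y_i)=\mathcal P_he_i$, we have
$$\big|\mathcal L(\Phi)-\|\Phi-\mathcal P_hf\|_{\rm emp}\big|\le E_2.\tag{2}$$
An *$E_{\rm opt}$-minimizer* of a training problem is a network whose objective is within $E_{\rm opt}$ of the infimum.

**Problem.** Given any architecture, learn a holomorphic $f$ with error comparable to $E_1+E_2+E_3$ from not many more than $D$ samples.

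## 3 Holomorphy, hyperbolic crosses and hidden anisotropy

### 3.1 Holomorphy

Let $\mathcal E_\rho$ be the filled ellipse with foci $\pm1$ and major semi-axis $(\rho+\rho^{-1})/2$, and put $\mathcal E_{\boldsymbol\rho}=\prod_j\mathcal E_{\rho_j}$. For $d<\infty$ and $\boldsymbol\rho>\mathbf 1$, let $\mathcal B(\boldsymbol\rho)$ consist of the functions with a holomorphic extension to $\mathcal E_{\boldsymbol\rho}$ of norm at most one. The hidden anisotropy class of [1] is a union of such sets.

**Definition.** Let $b\in\ell^1$ have positive entries. The class $\mathcal H(b)$ consists of the functions $f:\mathcal U\to\mathcal V$, continuous in the product topology, with the following property. Whenever $\boldsymbol\rho\ge\mathbf 1$ has finitely many entries larger than one and
$$\sum_j\Big(\frac{\rho_j+\rho_j^{-1}}2-1\Big)b_j\le1,\tag{3}$$
$f$ extends to $\mathcal E_{\boldsymbol\rho}$, holomorphically in the corresponding variables, with norm at most one.

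This is the usual class in the theory of parametric PDEs [22]. Each $\mathcal B(\boldsymbol\rho)$ is contained in some $\mathcal H(b)$. Both classes are invariant under $\mathcal P_h$.

### 3.2 Hyperbolic crosses

Expand $F=\sum_\nu c_\nu\Psi_\nu$ in orthonormal tensor Legendre polynomials, where $\nu$ ranges over finitely supported multi-indices. For $s\ge1$ define
$$w_\nu=\prod_j(2\nu_j+1),\qquad \Pi_sF=\sum_{w_\nu\le s}c_\nu\Psi_\nu,\qquad \mathcal J_s(F)=\|F-\Pi_sF\|_2 .$$
The set $\{\nu:w_\nu\le s\}$ is a variant of the hyperbolic cross used in [1]. It is invariant under permutations of the variables. It is infinite when $d=\infty$ and $s\ge3$, so it cannot serve as an approximation space for finite data. We use it only to exclude spikes.

**Proposition 1.** *Let $f\in\mathcal H(b)$.*

*(a) For every $A\ge1$, we have $\mathcal J_s(f)\le C(b,A)\,s^{-A}$.*

*(b) If $b\in\ell^p$ with $0<p<1$, then $\mathcal J_s(f)\le Cs^{-c\log\log s}$ for $s\ge3$. The constants $C,c>0$ depend only on $p$ and $\|b\|_p$.*

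## 4 Main results

Fix a failure probability $0<\varepsilon<1$ and define the *oversampling ratio*
$$\widetilde m=\frac{m}{c_0\,(D+\log(2/\varepsilon))},$$
where $c_0$ is a sufficiently large universal constant. All proofs are in the appendix.

### 4.1 Arbitrary architectures in arbitrary dimension

**Theorem 1.** *Let $s\ge1$ satisfy $16s^2\log(32s^2)\le\widetilde m$, and put $E_4=\mathcal J_s(f)$. With probability at least $1-\varepsilon$, the following hold for all measurement errors.*

*(a) Every $\Phi\in\mathcal N$ satisfies*
$$\|f-\Phi\|_2\le8\mathcal L(\Phi)+2\mathcal J_s(\Phi)+8E_2+E_3+2E_4 .$$

*(b) Every $E_{\rm opt}$-minimizer $\hat\Phi$ of*
$$\min_{\Phi\in\mathcal N}\ \mathcal L(\Phi)+\mathcal J_s(\Phi)\tag{4}$$
*satisfies*
$$\|f-\hat\Phi\|_2\le23\,\varepsilon^{-1/2}E_1+16E_2+E_3+10E_4+8E_{\rm opt}.$$

As in [1], the data term is not squared and no parameter depends on $f$. Holomorphy enters only through $E_4$. By Proposition 1, oversampling by an arbitrarily small power of $m$ makes this term smaller than every power of $m$.

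**Corollary 1.** *Let $\mathcal N_N$, $N\ge2$, be architectures with $D\le CN\log^CN$. Their output spaces may depend on $N$. Put*
$$\zeta_m=(\log\log m)^{-1/2},\qquad N=\lfloor m^{1-\zeta_m}\rfloor,\qquad s=m^{\zeta_m/3}.$$
*Suppose that $f\in\mathcal H(b)$ for some $b\in\ell^p$ with $p<1$, and that $\inf_{\Phi\in\mathcal N_N}\|f-\Phi\|_2=O(N^{-r})$. Then, for fixed $\varepsilon$ and large $m$, with probability at least $1-\varepsilon$ every $E_{\rm opt}$-minimizer of (4) satisfies*
$$\|f-\hat\Phi\|_2\le m^{-r+o(1)}+16E_2+8E_{\rm opt}.$$

The procedure uses none of $r$, $p$ and $b$, and $r$ may be arbitrarily larger than $1/p-1/2$. If only $b\in\ell^1$, replacing $\zeta_m$ by a fixed $\zeta\in(0,1)$ gives the rate $m^{-(1-\zeta)r}$.

**Remark (evaluating the regularizer).** No Legendre coefficients need to be computed. The map $\Psi_n\mapsto z^n\Psi_n$ is a Markov operator for $0\le z\le1$, given by the Poisson kernel of the ball in $\mathbb R^3$. Averaging over $z=e^{-2X}$ with $X\sim\mathrm{Gamma}(t,1)$ gives the eigenvalues $(2n+1)^{-t}$. Hence
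$$\sum_\nu w_\nu^{-t}\|c_\nu\|^2=\mathbb E\langle F(Y),F(Y_t)\rangle,$$
where $Y\sim\varrho$ and $Y_t$ is a coordinatewise random perturbation of $Y$.

For $s>1$ and $k\ge10$, put $t=\log4/\log s$ and $\varphi(x)=\mathbb P(\mathrm{Bin}(k,x)\le3k/8)$. Define $\widetilde{\mathcal J}(F)^2=\sum_\nu\varphi(w_\nu^{-t})\|c_\nu\|^2$. Hoeffding's inequality gives
$$\tfrac12\mathcal J_s\le\widetilde{\mathcal J}\le\mathcal J_{\sqrt s}+e^{-k/64}\|\cdot\|_2 .$$
Thus $\widetilde{\mathcal J}$ can replace $\mathcal J_s$ in Theorem 1, with larger constants. Its square is a combination of $k+1$ correlations with total weight at most $3^k$. For bounded networks and $k$ logarithmic in the accuracy, Monte Carlo estimation therefore takes polynomially many network evaluations, independently of $d$.

### 4.2 Exponential rates in finite dimensions

When $E_1$ is exponentially small, $E_4$ may dominate. The next result removes it, at the price of an arbitrarily small fraction of the correct digits.

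**Theorem 2.** *Let $\rho_0>1$ and $0<\theta<1$. There is a constant $C=C(\rho_0,\theta)$ with the following property. Suppose that $d<\infty$, that $f\in\mathcal B(\boldsymbol\rho)$ for some $\boldsymbol\rho\ge\rho_0\mathbf 1$, and that $\widetilde m\ge C^d$. With probability at least $1-\varepsilon$, every $E_{\rm opt}$-minimizer $\hat\Phi$ of*
$$\min_{\Phi\in\mathcal N}\ \mathcal L(\Phi)+\inf_{g\in\mathcal B(\rho_0\mathbf 1)}\|\Phi-g\|_2$$
*satisfies*
$$\|f-\hat\Phi\|_2\le C(E+E^\theta)+E_3,\qquad E=\varepsilon^{-1/2}E_1+E_2+E_{\rm opt}.$$

An approximation rate $\exp(-cD^\alpha)$ thus becomes a learning rate $\exp(-c'm^\alpha)$. Only a lower bound on the $\rho_j$ is used.

### 4.3 Training without regularization

Fix $0<\zeta\le1$ and $0<\eta\le1/2$, and put
$$\beta=\zeta^4/16,\qquad k=\lceil\zeta^{-1}\log(1/\eta)\rceil,\qquad M=\lceil16\log(1/\eta)\rceil,\qquad \ell_j=3+\lfloor\log j\rfloor .$$
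The *correction* $\widetilde\Phi$ of a network $\Phi$ is defined in three steps.

1. **A random curve.** Let $R(a,t)$ be the rotation of $\mathbb R^3$ by the angle $t$ about the axis $a$. Draw independent uniform axes $a_{j,i}\in S^2$. Given $y\in\mathcal U$, let $\Gamma_j(t)$ be the third coordinate of
$$R(a_{j,1},t)\cdots R(a_{j,\ell_j},t)\,\big(\sqrt{1-y_j^2},\,0,\,y_j\big)^{\top}.$$
Here $y_j$ is the $j$th coordinate of $y$. The curve $\Gamma$ lies in $\mathcal U$ and $\Gamma(0)=y$.

2. **Extrapolation.** Let $x_0,\dots,x_k$ be the Chebyshev extreme points of $[-1,1-2\beta]$, with Lagrange polynomials $L_0,\dots,L_k$. Set
$$Z(y)=\frac12\sum_{i=0}^kL_i(1)\big[\Phi(\Gamma(\arccos x_i))+\Phi(\Gamma(-\arccos x_i))\big].$$

3. **A median.** Form $M$ independent copies of $Z(y)$. Select the copy that is the centre of the smallest ball containing more than half of them. Let $\widetilde\Phi(y)$ be its projection onto the unit ball.

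This takes $O(\zeta^{-1}\log^2(1/\eta))$ evaluations of $\Phi$ and none of $f$.

**Theorem 3.** *Let $f\in\mathcal H(b)$, where $\sum_jj^ab_j<\infty$ for some $a>0$. There is $\zeta_0(b)>0$ such that each $\zeta\le\zeta_0$ admits a constant $C=C(b,\zeta)$ with the following property. With probability at least $1-\varepsilon$, the statements below hold for all $\eta\in(0,1/2]$ and all $\Phi\in\mathcal N$ with $\mathcal L(\Phi)+E_2\le\eta$.*

*(a) If $\widetilde m\ge\eta^{-\zeta}$, then*
$$\big(\mathbb E\|f-\widetilde\Phi\|_2^2\big)^{1/2}\le C\eta^{1-\zeta}+E_3 .$$

*(b) If $d<\infty$ and $\widetilde m\ge C\log^2(1/\eta)$, then*
$$\sup_{y\in\mathcal U}\big(\mathbb E\|\mathcal P_hf(y)-\widetilde\Phi(y)\|^2\big)^{1/2}\le C\eta^{1-\zeta}.$$

*The expectations are over the axes only.*

The condition on $b$ holds if $d<\infty$, or if $b$ has a nonincreasing majorant in $\ell^p$ with $p<1$. With probability at least $1-\varepsilon$, the minimal loss is at most $\varepsilon^{-1/2}E_1+E_2$. Plain least squares followed by correction therefore attains every algebraic approximation rate, up to an arbitrarily small loss in the exponent.

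For a heavily overparametrized network, one can instead apply the theorem to held-out data, with $\mathcal N=\{\Phi\}$ and $D=1$.

### 4.4 The remainder is necessary

For $b\in\ell^p$ with $p<1$ and $D$ polylogarithmic in $m$, Theorem 1 and Proposition 1 give the remainder $m^{-c\log\log m}$. Only the constant $c$ can be improved.

**Theorem 4.** *Let $d=\infty$, $b_j=j^{-a}$ with $a>1$, and $A\ge1$. There is $C=C(a,A)$ such that for each $m\ge3$ there are a ReQU architecture $\mathcal N$, with at most $C\log m$ weights and units, and a number*
$$\Delta\ge m^{-C\log\log m}$$
*with the following property. For every algorithm using $m$ point values, possibly adaptive and randomized, there are a scalar $f\in\mathcal N\cap\mathcal H(b)$ and measurement errors $|e_i|\le m^{-A}\Delta$ for which the $L^2$ error is at least $\Delta$ with probability at least $1/4$.*

Here $E_1=E_3=0$ and $E_2\le m^{-A}\Delta$. So the remainder persists even if the other errors may be amplified by a power of $m$.

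## 5 Application to parametric diffusion

Consider the model problem of [1] with unit forcing:
$$-\nabla\cdot(a(x,y)\nabla u)=1\ \text{ in }\Omega=(0,1)^2,\qquad u=0\ \text{ on }\partial\Omega .$$
Let $f(y)=u(\cdot,y)\in\mathcal V=H_0^1(\Omega)$. In both examples, a constant multiple of $f$ belongs to the relevant holomorphic class [22]. We fix $\varepsilon$ and allow constants to depend on the problem.

### 5.1 Fully connected networks

Let $d<\infty$ and $a=\exp(\psi_0+\sum_jy_j\psi_j)$, with unknown $\psi_j$ analytic on $\overline\Omega$. This includes the coefficient of the 30-dimensional experiment in [1]. We count weights in the manner of [18, 19]. Let $e^{-l}$ be the target accuracy.

By $hp$ finite element theory [5], a space of dimension $n\lesssim l^3$ approximates every $f(y)$ to this accuracy. Tensor Chebyshev interpolation approximates $a$ to the same accuracy by $\sum_{q=1}^Qa(x_q,y)\chi_q(x)$, with $Q\lesssim l^2$. In an orthonormal basis, the resulting Galerkin system is uniformly well conditioned. It is solved to accuracy $e^{-l}$ by $O(l)$ Richardson steps
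$$v\leftarrow v+\omega\Big(g-\sum_qa(x_q,y)A_qv\Big),$$
where $g$ is the load vector and $A_q$ is the stiffness matrix of $\chi_q$.

Each step needs $Qn\lesssim l^5$ scalar products. ReLU networks of bounded width compute a product to accuracy $e^{-Cl}$ in depth $O(l)$ [23], and an exponential in depth $O(l^2)$ by Horner's rule. Because the iteration contracts, these errors are amplified only by a power of $l$.

The fully connected ReLU architecture of width $O(l^5)$ and depth $O(l^2)$ therefore has $E_1\lesssim e^{-l}$. By (1), it has $D\lesssim l^{16}$. Theorem 2 gives the approximation term
$$\exp(-c\,m^{1/16}).$$
Theorem 3(b) gives $\exp(-cm^{1/18})$ without regularization. The same rates hold for a bounded linear quantity of interest learned from its scalar values alone.

These exponents do not depend on $d$. For $d=30$, the exponent is $1/60$ in [1] and $1/30$ in the best $m$-term polynomial bound. The constants do depend on $d$, so this comparison is asymptotic.

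### 5.2 Convolutional networks in infinite dimensions

Let $a=a_0+\sum_{j\ge1}y_j\psi_j$ be uniformly elliptic, with $(\|\psi_j\|_\infty)_j\in\ell^p$ and $p<1$. Let $\mathcal V_h$ be the piecewise linear finite element space on the uniform mesh of size $h=2^{-J}$. As is usual in operator learning, the network receives the image of the cell averages of $a(\cdot,y)$.

Following the idea of [15], we emulate a multilevel solver. Applying the stiffness matrix takes two convolutions and a pointwise product. Applying the BPX preconditioner takes $O(J)$ strided and transposed convolutions with skip connections. The preconditioned system is uniformly well conditioned [24], so $O(J)$ Richardson steps reach the Galerkin solution to accuracy $h$.

ReQU units represent products and the identity exactly. Hence a stack of fully trainable U-Nets with boundedly many channels and $W,L\lesssim J^2$ has $E_1\lesssim h+E_3$. By (1), it has $D\lesssim J^6$.

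Take $s=\exp(CJ/\log J)$, so that $E_4\lesssim h$. For small $h$, Theorem 1 yields
$$\|f-\hat\Phi\|_2\lesssim h+E_2+E_3+E_{\rm opt}\qquad\text{whenever}\qquad m\ge h^{-C'/\log\log(1/h)} .$$
This sample size grows more slowly than every power of $1/h$. For the same bound, the polynomial guarantees require about $h^{-2p/(2-p)}$ samples, and Monte Carlo rates require $h^{-2}$.

## 6 Conclusion

For holomorphic targets, an existence theorem implies a practical existence theorem with essentially the same rate. The architecture provides the approximation power, while holomorphy prevents the error from hiding between the samples. It remains open when gradient-based training reaches the small losses that these theorems exploit.

## A Proofs

### A.1 Accuracy outside a small set

**Lemma 1.** *Let $0<\delta<1$ and $\widetilde m\ge\delta^{-1}\log(2/\delta)$. With probability at least $1-\varepsilon/2$, every $F=\Phi-\mathcal P_hf$ with $\Phi\in\mathcal N$ admits a set $G\subseteq\mathcal U$ such that*
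$$\varrho(G^c)\le\delta,\qquad\|F1_G\|_2\le4\|F\|_{\rm emp}.$$
*In particular, one may take $\delta=\widetilde m^{-1/2}$ when $\widetilde m>1$.*

*Proof.* Let $\varrho_m$ be the empirical measure and write $F_\xi=\langle F,\xi\rangle$. For fixed $\xi\in\mathcal V_h$, the sets $\{F_\xi>t\}$ form a class of VC dimension at most $D$.

We use Vapnik's relative deviation inequality [25]. Except with probability $4(2em/D)^De^{-m\alpha/4}$, every set $S$ in such a class satisfies $\varrho(S)-\varrho_m(S)\le\sqrt{\alpha\varrho(S)}$. Take $\alpha=\delta/32$. For large $c_0$, it follows that, except with probability $\varepsilon/64$,
$$\varrho_m(F_\xi>t)\ge\tfrac12\big(\varrho(F_\xi>t)-\delta/32\big)\quad\text{for all }\Phi\text{ and }t.\tag{5}$$

Now let $\xi$ be a standard Gaussian vector in $\mathcal V_h$. Let $\Xi$ be the set of $\xi$ for which (5) holds. By Fubini's theorem and Markov's inequality, $\Xi$ has Gaussian measure at least $31/32$ with probability at least $1-\varepsilon/2$. (The failure events are projections of Borel sets, so they are universally measurable.) Fix such a sample.

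Given $F$, put
$$\mu(t)=\varrho(\|F\|>t),\qquad t_*=\inf\{t\ge0:\mu(t)\le\delta\},\qquad G=\{\|F\|\le t_*\}.$$
Then $\varrho(G^c)\le\delta$.

Let $0\le t<t_*$, so that $\mu(t)>\delta$. Consider $X(\xi)=\varrho(\|F\|>t,\ F_\xi>t)$, which lies in $[0,\mu(t)]$. A standard normal variable exceeds $1$ with probability more than $1/8$, so $\mathbb E_\xi X\ge\mu(t)/8$. By (5),
$$\mathbb E_\xi\,\varrho_m(F_\xi>t)\ge\tfrac12\,\mathbb E_\xi\big[1_\Xi(X-\delta/32)\big]\ge\tfrac12\Big(\tfrac18-\tfrac1{32}-\tfrac1{32}\Big)\mu(t)=\frac{\mu(t)}{32}.$$
Integrating in $t$ gives
$$\|F1_G\|_2^2\le\int_0^{t_*}2t\mu(t)\,dt\le32\,\mathbb E_\xi\|\max(F_\xi,0)\|_{\rm emp}^2=16\|F\|_{\rm emp}^2 .$$
The last assertion follows from $\log(2x)\le x$. ∎

### A.2 Polynomials in a hyperbolic cross do not concentrate

For $2<q<\infty$, define $\omega_0(q)=1$ and
$$\omega_n(q)=\prod_{i=0}^{n-1}\frac{i+2-2/q}{i+2/q},\qquad n\ge1 .$$
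The sharp Sobolev inequality on $S^2$ [7] states that
$$\Big\|\sum_nY_n\Big\|_q^2\le\sum_n\omega_n(q)\|Y_n\|_2^2 .$$
Here $Y_n$ is a spherical harmonic of degree $n$, and the surface measure is normalized. Note that
$$\omega_n(4)=2n+1,\qquad \omega_n(q)\le(q-1)\frac{n(n+1)}2\le q(2n+1)^2\quad(n\ge1).\tag{6}$$

**Lemma 2.** *Every $F=\sum_\nu c_\nu\Psi_\nu\in L^2_\varrho(\mathcal U;\mathcal V)$ satisfies*
$$\|F\|_q^2\le\sum_\nu\|c_\nu\|^2\prod_j\omega_{\nu_j}(q).$$
*In particular, $\|\Pi_sF\|_4\le\sqrt s\,\|F\|_2$.*

*Proof.* A coordinate of a uniform point on $S^2$ is uniform on $[-1,1]$. The polynomial $\Psi_n$ of that coordinate is a spherical harmonic of degree $n$. This gives the scalar case with $d=1$.

For a scalar polynomial $F(z,y')=\sum_nF_n(y')\Psi_n(z)$, the univariate inequality and the triangle inequality in $L^{q/2}$ give
$$\|F\|_q^2\le\Big\|\sum_n\omega_n(q)F_n^2\Big\|_{q/2}\le\sum_n\omega_n(q)\|F_n\|_q^2 .$$
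Induction proves the claim for scalar polynomials. Fatou's lemma, applied along an almost everywhere convergent sequence of partial sums, extends it to $L^2$.

In the Hilbert-valued case, let $F^{(i)}$ be the coordinates of $F$ in an orthonormal basis. Then $\|F\|_q^2\le\sum_i\|F^{(i)}\|_q^2$, and the scalar case applies. The last assertion follows from (6). ∎

### A.3 Proof of Theorem 1

*Step 1: a bound for all networks.* Apply Lemma 1 with $\delta=1/(16s^2)$. For $F=\Phi-\mathcal P_hf$, Hölder's inequality and Lemma 2 give
$$\|F\|_2\le\|F1_G\|_2+\|F-\Pi_sF\|_2+\|1_{G^c}\Pi_sF\|_2\le4\|F\|_{\rm emp}+\mathcal J_s(F)+\delta^{1/4}\sqrt s\,\|F\|_2 .$$
Since $\delta^{1/4}\sqrt s=1/2$, we obtain
$$\|F\|_2\le8\|F\|_{\rm emp}+2\mathcal J_s(F).$$
The projections $\mathcal P_h$ and $\Pi_s$ commute, so $\mathcal J_s(F)\le\mathcal J_s(\Phi)+E_4$. Together with (2), this proves (a).

*Step 2: the optimal value.* Let
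$$T=\inf_{\Phi\in\mathcal N}\big(\|\Phi-\mathcal P_hf\|_{\rm emp}+\|\Phi-\mathcal P_hf\|_2\big).$$
Testing with a fixed minimizing sequence for $E_1$ gives $\mathbb ET^2\le4E_1^2$. Hence, with probability at least $1-\varepsilon/2$,
$$T\le\sqrt{8/\varepsilon}\,E_1.\tag{7}$$
By (2), the infimum in (4) is at most $T+E_2+E_4$. Inserting this in (a) proves (b). ∎

### A.4 Proofs of Proposition 1 and Corollary 1

We adapt the standard choice of polyellipses in [22].

*Step 1: a coefficient bound.* By Bernstein's theorem, a function holomorphic and bounded by one on $\mathcal E_\rho$ is within $2\rho^{1-n}/(\rho-1)$ of a polynomial of degree $n-1$ on $[-1,1]$. Its $n$th Legendre coefficient obeys the same bound, because $\|\Psi_n\|_1\le1$. Applying this in each variable gives
$$\|c_\nu\|\le\prod_{j:\nu_j\ge1}\frac{2\rho_j^{1-\nu_j}}{\rho_j-1}$$
for every admissible $\boldsymbol\rho$ with $\rho_j>1$ on the support of $\nu$.

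*Step 2: choice of $\boldsymbol\rho$.* Let $I$ index the $J$ largest entries of $b$, and put
$$\sigma_J=\sum_{j\notin I}b_j,\qquad k=\sum_{j\notin I}\nu_j .$$
For $j\in I$, take $\rho_j=\rho_*:=1+1/(2\|b\|_1)$. For $j\notin I$, take $\rho_j=1+\nu_j/(2kb_j)$ if $\nu_j\ge1$, and $\rho_j=1$ otherwise. Then (3) holds.

The factors with $j\notin I$ have product at most
$$\prod_{j\notin I}\Big(\frac{4kb_j}{\nu_j}\Big)^{\nu_j}\le(4e)^k\,k!\prod_{j\notin I}\frac{b_j^{\nu_j}}{\nu_j!}.$$
For fixed $k$, the multinomial theorem bounds the sum of these products by $(11\sigma_J)^k$.

*Step 3: summation.* For $A\ge1$,
$$1+\frac{2\rho_*}{\rho_*-1}\sum_{n\ge1}(2n+1)^A\rho_*^{-n}\le(CA)^A,$$
where $C$ depends only on an upper bound for $\|b\|_1$. Choose $J$ with $22\cdot3^A\sigma_J\le1$. Since $2n+1\le3^n$,
$$\mathcal J_s(f)\le s^{-A}\sum_\nu w_\nu^A\|c_\nu\|\le s^{-A}(CA)^{AJ}\sum_{k\ge0}(11\cdot3^A\sigma_J)^k\le2s^{-A}(CA)^{AJ}.$$
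This proves (a).

If $b\in\ell^p$, Stechkin's inequality gives $\sigma_J\le\|b\|_pJ^{1-1/p}$, so we may take $J\le e^{C'A}$. Choose $A=(2C')^{-1}\log\log s$. For large $s$ we have $J\log(CA)\le\frac12\log s$, and hence $\mathcal J_s(f)\le2s^{-A/2}$. For the remaining $s$, use $\mathcal J_s(f)\le1$. This proves (b).

*Step 4: the corollary.* We have $\widetilde m\gtrsim m^{\zeta_m}/\log^Cm$, so the condition on $s$ holds for large $m$. By Pythagoras' theorem, $E_1$ and $E_3$ are $O(N^{-r})$. Part (b) gives $E_4\lesssim m^{-c\sqrt{\log\log m}}$. Now apply Theorem 1(b). ∎

### A.5 Proof of Theorem 2

The Chebyshev polynomials satisfy
$$T_k\Big(\frac{1+\beta}{1-\beta}\Big)\le\Big(\frac{1+\sqrt\beta}{1-\sqrt\beta}\Big)^k,\qquad0<\beta<1.\tag{8}$$

*Step 1: propagation of smallness.* We claim that there are $\beta\in(0,1)$ and $C$, depending only on $\rho_0$ and $\theta$, such that
$$H\in2\mathcal B(\rho_0\mathbf 1),\quad\varrho(\|H\|>\eta)\le\beta^d\quad\Longrightarrow\quad\|H\|_\infty\le C\eta^\theta .\tag{9}$$
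We may assume $0<\eta<1$.

For $y,z\in\mathcal U$, the function $t\mapsto H(y+t(z-y))$ is holomorphic and bounded by $2$ in a neighbourhood of $[0,1]$ depending only on $\rho_0$. It is therefore within $C\kappa^k$ of a polynomial of degree $k$ on $[0,1]$, where $\kappa=\kappa(\rho_0)<1$. Define $\beta$ by $(1+\sqrt\beta)/(1-\sqrt\beta)=\kappa^{\theta-1}$.

Fix an interior point $y$. In polar coordinates about $y$, with $z\in\partial\mathcal U$, the radial variable $t$ has density $d\cdot t^{d-1}$. On some ray, the set where $\|H\|>\eta$ has radial probability at most $\beta^d$. Its Lebesgue measure in $[0,1]$ is then at most $\beta$.

Remez's inequality bounds a polynomial of degree $k$ on $[0,1]$ by the left side of (8) times its supremum off such a set. It extends to $\mathcal V$-valued polynomials by duality. Thus
$$\|H(y)\|\le C\kappa^k+\kappa^{(\theta-1)k}(\eta+C\kappa^k).$$
Taking the least $k$ with $\kappa^k\le\eta$ proves (9).

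*Step 2: application to the minimizer.* Apply Lemma 1 with $\delta=\beta^d/2$, and assume (7). By enlarging $E_{\rm opt}$ and passing to the limit, we may assume $E>0$.

Since $\mathcal P_hf\in\mathcal B(\rho_0\mathbf 1)$, the objective at $\hat\Phi$ is at most $3E$. Choose $g\in\mathcal B(\rho_0\mathbf 1)$ with $\|\hat\Phi-g\|_2\le4E$, and put $H=g-\mathcal P_hf$. By (2) and Lemma 1, $\|H1_G\|_2\le20E$.

Chebyshev's inequality gives $\varrho(\|H\|>20E/\sqrt\delta)\le2\delta$. By (9),
$$\|H\|_2\le20E+\sqrt\delta\,C\,(20E/\sqrt\delta)^\theta\le C'(E+E^\theta).$$
The triangle inequality completes the proof. ∎

### A.6 Proof of Theorem 3

Write $Z(y)=\sum_i\alpha_i\Phi(\Gamma(t_i))$. There are $2k+2$ nodes $t_i$, all with $\sin^2(t_i/2)\ge\beta$. Apply Lemma 1 with $\delta=\widetilde m^{-1/2}$, and put $F=\Phi-\mathcal P_hf$. By (2), $\|F1_G\|_2\le4\eta$.

*Step 1: the weights.* The even part of a trigonometric polynomial $P$ of degree $k$ is a polynomial of degree $k$ in $\cos t$. Hence $\sum_i\alpha_iP(t_i)=P(0)$.

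The values $L_i(1)$ alternate in sign, as does the Chebyshev polynomial at its extreme points. By (8),
$$\sum_i|\alpha_i|=T_k\Big(\frac{1+\beta}{1-\beta}\Big)\le e^{\zeta^2k}\le e\,\eta^{-\zeta}.\tag{10}$$

*Step 2: the target along the curve.* Each $\Gamma_j$ is a trigonometric polynomial of degree at most $\ell_j$, bounded by one. Bernstein's inequality and Taylor's formula give
$$|\Gamma_j(t)-\Gamma_j(\mathrm{Re}\,t)|\le e^{\ell_j\tau}-1\qquad\text{for }|\mathrm{Im}\,t|\le\tau .$$
So $\Gamma_j(t)$ lies in the ellipse with foci $\pm1$ and major semi-axis $e^{\ell_j\tau}$. By the assumption on $b$ and dominated convergence, some $\tau\in(0,1]$ satisfies $\sum_jb_j(e^{\ell_j\tau}-1)\le1$.

For each finite $N$, the function $\mathcal P_hf(\Gamma_1(t),\dots,\Gamma_N(t),0,\dots)$ is therefore holomorphic and bounded by one in this strip. Its $n$th Fourier coefficient has norm at most $e^{-\tau|n|}$. By continuity and dominated convergence, the same is true of $\mathcal P_hf\circ\Gamma$.

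Set $\zeta_0=\tau$. For $\zeta\le\zeta_0$, truncating the Fourier series at degree $k$ causes an error at most $Ce^{-\tau k}\le C\eta$. Step 1 now gives
$$\|Z(y)-\mathcal P_hf(y)\|\le C\eta^{1-\zeta}+\sum_i|\alpha_i|\,\|F(\Gamma(t_i))\|.\tag{11}$$

*Step 3: the curve mixes.* Define the Markov operator $K_tg(y)=\mathbb E\,g(\Gamma(t))$. Averaging $R(a,t)$ over its axis commutes with all rotations. By Schur's lemma, this average acts on spherical harmonics of degree $n$ as the normalized character
$$\lambda_n(t)=\frac{\sin((2n+1)t/2)}{(2n+1)\sin(t/2)} .$$
By independence,
$$K_t\Psi_\nu=\Psi_\nu\prod_j\lambda_{\nu_j}(t)^{\ell_j}.$$
In particular, $K_t$ preserves $\varrho$ and is a contraction on $L^2$.

Suppose that $\sin^2(t/2)\ge\beta$. Then $|\lambda_n(t)|\le\beta^{-1/2}/(2n+1)$. Moreover $|\lambda_n(t)|<1$ for $n\ge1$, since $\lambda_n(t)$ is an average of unit complex numbers that are not all equal. These facts and compactness give $|\lambda_n(t)|\le\lambda_*<1$ for all $n\ge1$, where $\lambda_*$ depends only on $\beta$.

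By Lemma 2 and (6), for every $2<q<\infty$,
$$\|K_t\|_{L^2\to L^q}^2\le\prod_j\max\big\{1,\ q\beta^{-1}\lambda_*^{2\ell_j-2}\big\}<\infty.\tag{12}$$
The product is finite because $\ell_j\to\infty$.

*Step 4: the median.* Define
$$A=\sum_i|\alpha_i|\,K_{t_i}(\|F\|1_G),\qquad B=\sum_iK_{t_i}1_{G^c}.$$
Suppose that $B(y)\le1/8$. By a union bound and Markov's inequality, with probability at least $3/4$ all points $\Gamma(t_i)$ lie in $G$ and the sum in (11) is at most $8A(y)$. In that event, $Z(y)$ is within
$$r(y)=C\eta^{1-\zeta}+8A(y)$$
of $\mathcal P_hf(y)$.

By Hoeffding's inequality, more than half of the $M$ copies have this property, except with probability $e^{-M/8}\le\eta^2$. The selected ball then has radius at most $2r(y)$ and contains one such copy. Its centre is therefore within $3r(y)$ of $\mathcal P_hf(y)$.

Projecting onto the unit ball does not increase the error, and makes it at most $2$ in every case. Hence, for all $y$,
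$$\mathbb E\|\widetilde\Phi(y)-\mathcal P_hf(y)\|^2\le9r(y)^2+4\eta^2+4\cdot1_{\{B(y)>1/8\}}.\tag{13}$$

*Step 5: proof of (a).* By (10), $\|A\|_2\le4e\,\eta^{1-\zeta}$. Take $q=16/\zeta$, and note that $\delta\le\eta^{\zeta/2}$. By (12) and Markov's inequality,
$$\varrho(B>1/8)\le(Ck\sqrt\delta)^q\le(Ck)^q\eta^4\le C'\eta^2 .$$
Integrating (13) proves (a).

*Step 6: proof of (b).* Since $\ell_j\ge3$, the law of $\Gamma_j(t_i)$ has the density
$$\sum_n\lambda_n(t_i)^{\ell_j}\Psi_n(y_j)\Psi_n(\cdot)\le\beta^{-3/2}\sum_n(2n+1)^{-2}\le2\beta^{-3/2}.$$
For every $y$, the law of $\Gamma(t_i)$ thus has density at most $Q=(2\beta^{-3/2})^d$. It follows that
$$A(y)\le4eQ\,\eta^{1-\zeta},\qquad B(y)\le(2k+2)Q\delta .$$
The last quantity is at most $1/8$ when $\widetilde m\ge C\log^2(1/\eta)$. Now apply (13). ∎

### A.7 Proof of Theorem 4

*Step 1: disjoint regions.* Let $k=\lceil8\log(2m)\rceil$. By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of $\{\pm1\}^k$. A greedy choice therefore gives a set $\Sigma$ of at least $2m$ sign vectors with pairwise distances greater than $k/4$.

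For $\sigma\in\Sigma$, let $\mathcal U_\sigma$ be the set of points whose first $k$ signs are within distance $k/8$ of $\sigma$, where $\mathrm{sign}\,0=1$. These sets are disjoint.

*Step 2: holomorphic spikes.* For a power of two $q$, define
$$f_\sigma(y)=\alpha\prod_{j=1}^k\Big(\frac{1+\sigma_jy_j}2\Big)^q,\qquad\alpha=\prod_{j=1}^k(1+j^a)^{-q}.$$
Condition (3) implies $|z_j|\le1+j^a$ on $\mathcal E_{\boldsymbol\rho}$, so $\pm f_\sigma\in\mathcal H(b)$. Repeated squaring and a product tree represent all these functions exactly in one ReQU architecture of size $O(k\log(2q))$. Moreover,
$$\Delta:=\|f_\sigma\|_2=\alpha(2q+1)^{-k/2},\qquad|f_\sigma|\le\alpha2^{-qk/8}\ \text{ outside }\mathcal U_\sigma .$$
Choose $q=q(A)$ with $2^{q/8}\ge e^A\sqrt{2q+1}$. Then $|f_\sigma|\le m^{-A}\Delta$ outside $\mathcal U_\sigma$. Also $\Delta\ge\exp(-Ck\log k)\ge m^{-C'\log\log m}$.

*Step 3: the algorithm misses the spike.* Draw $f$ uniformly from the functions $\pm f_\sigma$. Return the value zero at every point outside $\mathcal U_\sigma$, and the exact value inside. These errors are admissible by Step 2.

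Fix the internal randomness of the algorithm. On zero data, it visits at most $m$ of the regions. With probability at least $1/2$, the region $\mathcal U_\sigma$ is not among them. The output is then the same for $f_\sigma$ and $-f_\sigma$, and it is at distance at least $\Delta$ from one of them.

The error is thus at least $\Delta$ with average probability at least $1/4$. The same must hold for some fixed $f$. ∎

## References

1. B. Adcock, S. Brugiapaglia, N. Dexter, S. Moraga. Deep neural networks are effective at learning high-dimensional Hilbert-valued functions from limited data. arXiv:2012.06081.
2. B. Adcock, S. Brugiapaglia, X. Wang. Into the danger zone: stable extrapolation in high-dimensional function and operator learning. arXiv:2609.36709.
3. B. Adcock, N. Dexter, S. Moraga. Optimal approximation of infinite-dimensional holomorphic functions. *Calcolo*, 2024. Part II: *J. Complexity*, 2025.
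4. B. Adcock, N. Dexter, S. Moraga. Optimal deep learning of holomorphic operators between Banach spaces. *NeurIPS*, 2024.
5. I. Babuška, B. Guo. The $h$-$p$ version of the finite element method for domains with curved boundaries. *SIAM J. Numer. Anal.*, 1988.
6. P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
7. W. Beckner. Sharp Sobolev inequalities on the sphere and the Moser–Trudinger inequality. *Ann. of Math.*, 1993. See also E. Lieb, *Ann. of Math.*, 1983.
8. Yu. Brudnyi, M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.*, 1973.
9. S. Brugiapaglia, N. R. Franco, N. H. Nelsen. A short tour of operator learning theory: convergence rates, statistical limits, and open questions. arXiv:2603.00819.
10. P. Gemmell, R. Lipton, R. Rubinfeld, M. Sudan, A. Wigderson. Self-testing/correcting for polynomials and for approximate functions. *STOC*, 1991.
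11. M. Eigel, R. Schneider, P. Trunschke. Convergence bounds for empirical nonlinear least-squares. *ESAIM: M2AN*, 2022.
12. P. Grohs, F. Voigtlaender. Proof of the theory-to-practice gap in deep learning via sampling complexity bounds for neural network approximation spaces. *Found. Comput. Math.*, 2024.
13. P. Grohs, S. Lanthaler, M. Trautner. Theory-to-practice gap for neural networks and neural operators. Preprint, 2025.
14. P. Grohs, M. Trödler. Full rank and stable sampling of tanh networks. arXiv:2611.25867.
15. C. Heiß, I. Gühring, M. Eigel. Multilevel CNNs for parametric PDEs. *JMLR*, 2023.
16. T. Jahn, T. Ullrich, F. Voigtlaender. Sampling numbers of smoothness classes via $\ell^1$-minimization. *J. Complexity*, 2023.
17. N. Kovachki, S. Lanthaler, H. Mhaskar. Data complexity estimates for operator learning. Preprint, 2024.
18. G. Kutyniok, P. Petersen, M. Raslan, R. Schneider. A theoretical analysis of deep neural networks and parametric PDEs. *Constr. Approx.*, 2022.
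19. C. Marcati, C. Schwab. Exponential convergence of deep operator networks for elliptic partial differential equations. *SIAM J. Numer. Anal.*, 2023.
20. S. Mendelson. Learning without concentration. *J. ACM*, 2015.
21. N. Reinhardt, S. Wang, J. Zech. Statistical learning theory for neural operators. Preprint, 2024.
22. A. Cohen, R. DeVore. Approximation of high-dimensional parametric PDEs. *Acta Numer.*, 2015.
23. D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.
24. P. Oswald. *Multilevel Finite Element Approximation*. Teubner, 1994.
25. M. Anthony, J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Appl. Math.*, 1993.
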